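# Online Vector Quantization under Adaptive Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized quantizers such as TurboQuant store a $d$-dimensional vector in $b$ bits per coordinate and estimate its inner product with a fixed query to mean squared error $O(4^{-b}/d)$. In their main application, the KV cache, each query is computed from earlier answers, and this guarantee does not apply. We show that the optimal distortion against $T$ adaptive queries satisfies

$$c\,\frac{\log T\,\log d}{4^b\,d}\;\le\; D^*(d,b,T)\;\le\; C\,\frac{\log T\,\log^3 d}{4^b\,d}$$

for $d\le T\le \exp(d^{c})$ and $1\le b\le c\log d$. Restoring the fixed-query distortion therefore takes $\frac12\log_2\log T+\Theta(\log\log d)$ extra bits per coordinate. Standard robustification methods take $\Omega(\log d)$.

The lower bound holds for every encoder, with secret randomness and a decoder of unlimited memory. It shows that adaptivity costs an unbounded factor beyond the union bound over $T$ queries. The upper bound keeps TurboQuant's two-stage design and replaces its decoder by one that learns from the queries. For a cache with one query per stored vector, we obtain an overhead of the same form with all memory counted, no shared randomness, and $O(d)$ operations per inner product.

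## 1 Introduction

Vector quantization reduces the memory needed to store high-dimensional vectors while keeping their inner products available. Zandieh, Daliri, Hadian and Mirrokni [1] showed that this can be done online, with no training on the data, at a nearly optimal rate. Their TurboQuant algorithm stores a coarse approximation of a unit vector and a one-bit sketch of the residual. Its inner product distortion is $O(4^{-b}/d)$.

The factor $1/d$ is what makes low bit-widths usable in attention. When keys and queries have norm $\sqrt d$ and scores are divided by $\sqrt d$, the mean squared error of a score is $d$ times the distortion. This factor comes entirely from independence. The error vector has squared norm about $4^{-b}$, and a query chosen independently of it sees a $1/d$ share.

Online applications lack that independence. A transformer computes its next query from attention outputs that were read from the quantized cache. A retrieval agent chooses its next search after reading the previous results.

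In the worst case the whole factor is lost. Suppose the decoder answers $\langle y,\tilde x\rangle$ for a fixed reconstruction $\tilde x$. Then $d$ queries reveal $\tilde x$, and the next query can point along $\tilde x-x$. Its squared error is $\|\tilde x-x\|^2$, which is $\Omega(4^{-b})$ on hard inputs by a volume argument.

We determine the distortion rate that is achievable under such feedback, up to a factor $O(\log^2 d)$.

### 1.1 Problem Definition

A quantizer $Q$ of integer bit-width $b$ has a secret random seed $\omega$. It maps a vector $x\in\mathbb R^d$ with $\|x\|\le1$ to a code $M\in\{0,1\}^{bd}$. It then receives queries $y_1,\dots,y_T$ of norm at most one. Its $t$-th answer $a_t$ is any function of $(\omega,M,y_1,\dots,y_t)$.

An adversary chooses $x$, and then chooses each $y_t$ after seeing $a_1,\dots,a_{t-1}$. It may be randomized. It knows $x$ and the algorithm, but sees neither $\omega$ nor $M$. We define

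$$\textbf{(adaptive inner-prod error)}\qquad D_{\tt ada}(Q,T):=\sup_{\text{adversaries}}\ \max_{t\le T}\ \mathbb E\left[|a_t-\langle y_t,x\rangle|^2\right].$$

Let $D^*(d,b,T)$ be the infimum over all quantizers. For $T=1$ this is the inner product distortion of [1] on the unit ball. We do not require unbiasedness.

This definition counts only the code. We also study a stricter **cache model**. There the adversary interleaves $n$ insertions and $T$ queries, all chosen adaptively, and each query returns an estimate for every stored vector. Every bit kept between operations is counted. A KV cache has $T=\Theta(n)$.

### 1.2 Related Work

**Data-oblivious quantization.** EDEN [2], RaBitQ [3], QJL [4] and TurboQuant [1] combine a random transform with scalar quantization. Recent work proves such guarantees for a single randomized Hadamard transform [5, 6]. These analyses take the query to be independent of the quantizer's randomness.

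**Robust sketching.** Adaptive queries break fixed linear sketches [7, 8] and the usual Johnson–Lindenstrauss estimator [9]. The general defense uses differential privacy to combine $\tilde O(\sqrt T)$ independent copies [10, 11]. With a fixed bit budget for the residual, this multiplies the distortion by $\tilde O(\sqrt T)$.

The closest precedent for our decoder is the work of Gribelyuk, Lin, Woodruff, Yu and Zhou [12]. They estimate norms in adaptive streams with a recursion in which one estimator learns from mistakes detected by another. Their sketches have size polynomial in the inverse accuracy. Quantization needs the quadratic dependence up to logarithms, since any polynomial loss costs $\Omega(\log d)$ bits per coordinate.

**Adaptive data analysis.** Our decoder also borrows two ideas from this area. Private multiplicative weights answers from a public hypothesis and updates it only on mistakes [13, 14]. Description-length arguments take a union bound over short transcripts [15]. For Gaussian data, adding noise amplifies the squared error by $O(\sqrt T)$ [16], which is optimal within the class of noise-adding mechanisms studied in [17].

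Fingerprinting lower bounds [18, 19] concern algorithms that hold random samples, whereas our encoder sees $x$ and may store any function of it. Elder [20] studied attacks that leave a Bayesian responder with a large posterior variance, and ours has the same aim. To handle arbitrary encoders we use the pinning argument of [21, 22].

### 1.3 Overview of Techniques and Contributions

The table gives the bits per coordinate, beyond $b$, used to reach squared error $4^{-b}/d$ in the range stated in the abstract.

| Setting | Extra bits |
|---|---|
| One fixed query [1] | $O(1)$ |
| $T$ fixed queries, all accurate with high probability | $\frac12\log_2\log T+O(1)$ |
| Adaptive, deterministic rounding | $\frac12\log_2 d+O(1)$ |
| Adaptive, differential privacy [10, 11] | $\frac14\log_2T+O(\log\log T)$ |
| **Adaptive, necessary and sufficient** | $\frac12\log_2\log T+\Theta(\log\log d)$ |

**A decoder that learns.** We split the residual sketch into $O(\log d)$ independent estimates and arrange them in a chain. Only the bottom of the chain answers queries. When two neighbors disagree, the lower one takes a perceptron step toward the upper one.

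Each step reveals $O(\log T)$ bits about the upper estimate. An adversary needs a larger multiple of $\log T$ bits to force a step one level higher. The number of steps therefore falls geometrically along the chain, and the top estimate is never exposed.

- Theorem 1 gives $D^*=O(4^{-b}\log^3d\cdot\log(dT)/d)$.
- Theorem 2 implements the decoder in the cache model, with $O(d)$ bits per query and no shared randomness.

**Lower bound.** The attack alternates two phases. First it asks many random queries. A hostile query could be hidden among them, so an accurate decoder must reveal the vector with a mean squared error $\log T$ times smaller than the one it promises.

Then the attack merges directions in pairs, with signs correlated with the remaining error. This turns what the decoder has revealed into greater uncertainty for the decoder itself. Each round halves the number of directions, so $\Omega(\log d)$ rounds are available.

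- Theorem 3 gives $D^*=\Omega(4^{-b}\log T\log d/d)$.

**Scope.** The results are worst-case and asymptotic, and we report no experiments. The exact power of $\log d$, between one and three, remains open. When $T$ is much larger than $n$, the stored queries dominate the memory in Theorem 2.

## 2 Preliminaries

Norms are Euclidean unless marked otherwise, and entropies are in bits. The letters $c,C$ denote positive absolute constants. We assume $d\ge2$ and $0<\delta\le1/2$.

A random vector $\zeta$ is *$\sigma$-subgaussian* if $\mathbb E e^{\langle u,\zeta\rangle}\le e^{\sigma^2\|u\|^2/2}$ for all $u$. We use Hoeffding's lemma, Gaussian concentration and Pinsker's inequality [23]. We also use the bound

$$H(X)\le\tfrac12\log_2\!\big(2\pi e(\operatorname{Var}X+\tfrac1{12})\big)\tag{1}$$

for integer-valued $X$ [24].

If $g$ is uniform on $\mathbb S^{m-1}$ and $1\le\Lambda\le m/16$, then

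$$\Pr\big[g_1^2\ge\Lambda/m\big]\ge c\,e^{-4\Lambda}.\tag{2}$$

To see this, integrate the density $\Theta(\sqrt m)(1-u^2)^{(m-3)/2}$ of $g_1$ from $\sqrt{\Lambda/m}$ to $2\sqrt{\Lambda/m}$.

### 2.1 A Coarse Deterministic Code

**Lemma 1 (coarse code).** Let $B\ge0$ be an integer, $h=2^{-B}/\sqrt d$, and $\|x\|\le1$. Round each coordinate of $x$ toward zero to a multiple of $h$, obtaining $\bar x$. Then $\|x-\bar x\|_\infty\le h$ and $\|x-\bar x\|\le2^{-B}$. The vector $\bar x$ and the signs of $x$ fit in $(B+3)d$ bits.

*Proof.* The error bounds are immediate. The integers $k_j=|\bar x_j|/h$ sum to at most $2^Bd$. For each coordinate, store its sign, the low $B$ bits of $k_j$, and $\lfloor k_j/2^B\rfloor$ in unary. The unary parts take at most $2d$ bits in total. ∎

### 2.2 QJL is Subgaussian

We need a tail bound for the estimator of [4].

**Lemma 2 (QJL tails).** Let $\|r\|\le R$ with $R$ known. Using shared randomness, $m$ bits determine an estimate $X$ such that $X-r$ is $R\sqrt{\pi/(2m)}$-subgaussian.

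*Proof.* Append a coordinate to $r$ so that its norm is exactly $R$, and discard that coordinate at the end. For independent standard Gaussian vectors $s_i$, store $\operatorname{sign}\langle s_i,r\rangle$ and put

$$X=\frac{R\sqrt{\pi/2}}{m}\sum_{i=1}^m s_i\operatorname{sign}\langle s_i,r\rangle .$$

In an orthonormal basis starting with $r/R$, each summand is distributed as $(|g_1|,g_2,g_3,\dots)$ for a standard Gaussian $g$. Its mean is $\sqrt{2/\pi}\,r/R$. Its inner product with $u$ is a $\|u\|$-Lipschitz function of $g$, so by Gaussian concentration the centered summand is $1$-subgaussian. Independence gives the claim. ∎

## 3 CascadeQuant: Quantization under Feedback

We first describe the decoder, then its implementation in a cache, and finally the lower bound.

### 3.1 The Cascade Decoder

The decoder starts from independent estimates $X_1,\dots,X_L$ of a residual $r$.

> **Algorithm 1: Cascade**
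>
> **input:** estimates $X_1,\dots,X_L$ and threshold $\tau$
>
> 1. Set $V_0\gets0$, and $V_\ell\gets X_\ell$ for $1\le\ell\le L$.
>
> **Procedure** Answer$(y)$
>
> 2. While some $0\le\ell<L$ has $|\langle y,V_{\ell+1}-V_\ell\rangle|>\tau$, take the **smallest** such $\ell$ and set
> $$V_\ell\gets V_\ell+\tau\operatorname{sign}\langle y,V_{\ell+1}-V_\ell\rangle\cdot y .$$
> 3. **output:** $\langle y,V_0\rangle$

We call an update of $V_\ell$ a *correction at level $\ell$*. The vectors $V_\ell$ persist between queries.

The loop terminates. Each correction at level $L-1$ reduces $|\langle y,V_L-V_{L-1}\rangle|$ by $\tau\|y\|^2$, so there are finitely many. After the last one the same argument applies to level $L-2$, and so on.

**Lemma 3 (performance guarantee: Cascade).** Let $r$ be fixed with $\|r\|\le R$, and let the errors $X_\ell-r$ be independent and $\sigma$-subgaussian. Put $\lambda=\ln(10LT/\delta)$ and $\tau=10\sigma\sqrt\lambda$, and suppose $16^{L-1}>3R^2/\tau^2$. Against any adversary making $T$ queries of norm at most one, with probability at least $1-\delta$:

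- every answer is within $(L+1)\tau$ of $\langle y_t,r\rangle$;
- there are at most $4R^2/\tau^2$ corrections in total.

*Proof.* Fix the adversary's coins. Let $m_\ell$ be the total number of corrections at level $\ell$, so $m_L=0$.

*Replaying a run.* A *record* is a finite list of pairs $(t,s)\in[T]\times\{\pm1\}$. The true record of a level lists the times and signs of its corrections in order.

Given a level $k<L$ and any record $\rho$, define a replay as follows. At time $t$, obtain the adversary's query and run the loop on levels below $k$ only. For each entry $(t,s)$ of $\rho$, add $\tau sy_t$ to $V_k$ and run that loop again. Then give the adversary $\langle y_t,V_0\rangle$.

The queries of this replay depend only on $\rho$ and $X_1,\dots,X_k$. If $\rho$ is the true record of level $k$, they are the true queries. Indeed, level $k$ is corrected only when no lower level needs correction, and corrections above $k$ do not change $V_0,\dots,V_k$.

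*A potential.* Put $D_\ell=X_{\ell+1}-X_\ell$, where $X_0=0$. Let $w_\ell$ be the sum of all vectors added to $V_\ell$ minus the sum of all vectors added to $V_{\ell+1}$. The final value of $V_{\ell+1}-V_\ell$ is $D_\ell-w_\ell$.

A correction at level $\ell$ decreases $\|V_{\ell+1}-V_\ell\|^2$ by at least $\tau^2$. A correction at level $\ell+1$ occurs only when $|\langle y,V_{\ell+1}-V_\ell\rangle|\le\tau$, so it increases this quantity by at most $3\tau^2$. Hence

$$\tau^2(m_\ell-3m_{\ell+1})\le2\langle D_\ell,w_\ell\rangle-\|w_\ell\|^2.\tag{3}$$

*A union bound.* Let $1\le\ell<L$. Fix candidate records for levels $\ell-1,\ell,\ell+1$, of total length $p$. The replay at level $\ell-1$ gives queries, and the other two records then give a candidate $w$ for $w_\ell$. This candidate depends only on $X_1,\dots,X_{\ell-1}$, so it is independent of $D_\ell$. Since $D_\ell$ is $\sqrt2\sigma$-subgaussian,

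$$\mathbb E\exp\left(\frac{2\langle D_\ell,w\rangle-\|w\|^2}{4\sigma^2}\right)\le1 .$$

The numerator thus exceeds $4\sigma^2\lambda(p+1)$ with probability at most $e^{-\lambda(p+1)}$. The sum of $e^{-\lambda|\rho|}$ over all records is at most $\sum_{j\ge0}(2Te^{-\lambda})^j\le2$. So, except with probability $8e^{-\lambda}$, the right side of (3) is at most

$$4\sigma^2\lambda(m_{\ell-1}+m_\ell+m_{\ell+1}+1).$$

For $\ell=0$, candidate records for levels $0$ and $1$ determine a nonrandom $w$ through the replay at level $0$. We have

$$2\langle D_0,w\rangle-\|w\|^2\le2R^2+\big[2\langle X_1-r,w\rangle-\|w\|^2/2\big].$$

The bracket satisfies the same exponential moment bound. Except with probability $8e^{-\lambda}$, the right side of (3) is then at most $2R^2+4\sigma^2\lambda(m_0+m_1+1)$.

*Geometric decay.* Define $m_{-1}=50R^2/\tau^2$. Since $\tau^2=100\sigma^2\lambda$, both cases give

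$$24m_\ell\le m_{\ell-1}+76m_{\ell+1}+1\qquad(0\le\ell<L).$$

If $m_{\ell+1}\le m_\ell/16$ and $m_\ell\ge1$, this yields $m_\ell\le m_{\ell-1}/18$. The conclusion is trivial if $m_\ell=0$. Downward induction from $m_L=0$ proves it for every level.

Therefore $m_\ell\le3R^2/(16^\ell\tau^2)$. This bounds the total number of corrections and shows that $m_{L-1}=0$.

*Accuracy.* The true queries now agree with the replay at level $L-1$ of the empty record. The queries of that replay are independent of $X_L$. All of them satisfy $|\langle y_t,X_L-r\rangle|\le\tau$, except with probability $2Te^{-\lambda}$.

When the loop ends, $|\langle y_t,V_0-X_L\rangle|\le L\tau$. The total failure probability is at most $(8L+2T)e^{-\lambda}\le\delta$. ∎

We now apply the decoder to a coarse code followed by QJL on the residual, as in [1]. From here on, $L=1+\lceil\log_{16}d\rceil\le d$.

**Theorem 1 (performance guarantee: CascadeQuant).** For all $b\ge1$, $T$ and $\delta$, there is a quantizer of bit-width $b$ such that, against any adversary, with probability at least $1-\delta$,

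$$\max_{t\le T}|a_t-\langle y_t,x\rangle|^2\le C\,\frac{\log^3d\cdot\log(dT/\delta)}{4^b\,d}.$$

Moreover, $D^*(d,b,T)\le C\,4^{-b}\log^3d\cdot\log(dT)/d$.

*Proof.* If $b\ge4$, store $\bar x$ using Lemma 1 with $B=b-4$. Otherwise let $\bar x=0$. In both cases $r=x-\bar x$ has norm at most $R=2^{4-b}$, and at least $d$ bits remain.

Spend them on $L$ independent instances of Lemma 2, each with $\lfloor d/L\rfloor\ge d/(2L)$ bits. We may take $\sigma^2=\pi R^2L/d$, and then $3R^2/\tau^2<d\le16^{L-1}$.

Return $\langle y,\bar x\rangle$ plus the cascade's answer clipped to $[-R,R]$. Lemma 3 gives the first claim. The error never exceeds $2R$, so taking $\delta=1/d$ gives the second. ∎

### 3.2 CascadeQuant with All Memory Counted

Theorem 1 uses Gaussian matrices and real-valued vectors $V_\ell$. To avoid storing them, we replace QJL by sparse stochastic rounding, in the style of [25]. We represent each correction by a pointer into a list of rounded queries that the whole cache shares.

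> **Algorithm 2: CascadeQuant for a cache**
>
> **input:** $B=b+\lceil\log_2(42L(L+1))\rceil$, $h=2^{-B}/\sqrt d$, and a fixed partition of the coordinates into $\lceil d/L\rceil$ groups of size at most $L$
>
> **Procedure** Insert$(x)$
>
> 1. Store $\bar x$ and the signs of $x$ by Lemma 1. Let $r=x-\bar x$.
> 2. Independently for each $\ell\in[L]$ and each group, select at most one coordinate, choosing $j$ with probability $|r_j|/(Lh)$. Store the selections.
> 3. Let $X_\ell$ equal $Lh\operatorname{sign}(x_j)$ on its selected coordinates and zero elsewhere. Start a cascade for this vector.
>
> **Procedure** Query$(y)$
>
> 4. Round each $y_j$ to a neighboring multiple of $1/\sqrt d$, independently and without bias. Append the result $\tilde y$ to the shared list.
> 5. **output:** $\langle y,\bar x\rangle+2\cdot\text{Answer}(\tilde y/2)$ for each stored vector

Each cascade uses the parameters of Lemma 3 with $\sigma=Lh$, $R=h\sqrt d$ and failure probability $\delta/(2n)$. It stops correcting if it would exceed $4R^2/\tau^2$ corrections.

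**Theorem 2 (performance guarantee: cache).** For $n$ insertions and $T$ queries, all adaptive, Algorithm 2 has the following properties.

- With probability at least $1-\delta$, every estimate has error at most $2^{-b}\sqrt{\ln(ndT/\delta)/d}$.
- It keeps $d(b+3\log_2\log_2d+O(1))$ bits per vector and $O(d)$ bits per query. It stores no random seed.
- An insertion takes $O(d)$ arithmetic operations, and a query takes $O((n+T)d)$.

*Proof.* *Accuracy.* The selection probabilities in a group sum to at most one, and $\mathbb EX_\ell=r$. A group $G$ contributes at most $Lh\|u_G\|$ in absolute value to $\langle u,X_\ell\rangle$. By Hoeffding's lemma, $X_\ell-r$ is $Lh$-subgaussian. Also $3R^2/\tau^2<d\le16^{L-1}$.

Consider the $i$-th inserted vector. Fix all coins except those of its own selections, including the coins of the adversary, the other vectors and the query rounding. The vector is then fixed. Every later rounded query is a function of the earlier answers of its cascade.

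Lemma 3 therefore applies, with the rest of the system acting as the adversary. On the event of that lemma the limit on corrections has no effect. By a union bound, all $n$ cascades are accurate except with probability $\delta/2$.

Each query is rounded with fresh coins, and $\|r\|_\infty\le h$. With $\lambda=\ln(20LnT/\delta)$, Hoeffding's inequality gives

$$\Pr\big[|\langle\tilde y-y,r\rangle|>h\sqrt\lambda\big]\le2e^{-2\lambda}.$$

A union bound over the $nT$ pairs adds failure probability at most $\delta/2$. Outside these events, every error is at most

$$2(L+1)\tau+h\sqrt\lambda\le21L(L+1)h\sqrt\lambda .$$

The claim follows from the choice of $B$ and $\lambda\le4\ln(ndT/\delta)$.

*Memory.* The coarse code takes $(B+3)d$ bits. The selections take $L\lceil d/L\rceil\lceil\log_2(L+1)\rceil=d\log_2L+O(d)$ bits. There are at most $d/(25L^2\lambda)$ corrections per vector, each stored as a level, a time and a sign in $O(\lambda)$ bits. Since $\|\tilde y/2\|\le1$, Lemma 1 with $B=1$ stores a rounded query exactly in $4d$ bits.

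*Time.* Compute the inner products of $\tilde y$ with the listed queries once, in $O(Td)$ operations. For each vector, the numbers $\langle\tilde y,V_\ell\rangle$ then take $O(d)$ operations in total. Each new correction takes $O(L)$ operations, which adds up to $O(d)$. ∎

For $n=T\ge d$ and $\delta=1/T$, squared error $4^{-b}/d$ thus costs $b+\frac12\log_2\log T+O(\log\log d)$ bits per stored coordinate, including the query list.

### 3.3 Lower Bounds

Both terms of this overhead are necessary, even when the decoder's later memory is free.

**Theorem 3 (lower bound on adaptive distortion).** Let $d$ be sufficiently large, $1\le b\le\frac1{200}\log_2d$, and $d\le T\le\exp(d^{1/50})$. Every quantizer $Q$ of bit-width $b$ satisfies

$$D_{\tt ada}(Q,T)\ge c\,\frac{\log T\,\log d}{4^b\,d}.$$

The same bound holds for some stored vector in any cache that encodes $n$ vectors jointly in $nbd$ bits.

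**Hard instance.** Put $q=2^{b+5}$. Let $U$ be uniform on $\{1,\dots,q\}^d$ and let $x=U/(q\sqrt d)$. Then

$$H(U\mid\omega,M)\ge5d.\tag{4}$$

For a cache, insert $n$ independent such vectors. By subadditivity of entropy, one of them satisfies (4), and we attack that one. Nothing else about the encoder is used.

We multiply all answers by $q\sqrt d$. Every adversary then receives estimates of $\langle y_t,U\rangle$ with mean squared error at most

$$K:=q^2d\cdot D_{\tt ada}(Q,T).$$

We must show $K=\Omega(\log T\log d)$.

The attack uses only $k=2^{\lfloor(\log_2d)/20\rfloor}$ coordinates. True answers lie in $[-R_0,R_0]$ for $R_0=q\sqrt k$. We clip the decoder's answers to this interval, which cannot increase their error.

The first lemma gives the decoder some extra information, after which these coordinates are nearly independent but still uncertain.

**Lemma 4 (pinning).** There are a random tuple $I$ of $k$ distinct coordinates, independent of $(U,\omega,M)$, and a random variable $F_0$ that includes $(\omega,M,I)$, with the following properties.

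1. Let $P$ be the law of $(F_0,U_I)$. Obtain $P'$ by making the coordinates of $U_I$ independent given $F_0$, with the same conditional marginals. Then $d_{\rm TV}(P,P')=O(k\log q/\sqrt d)$.
2. The average $S_0=\frac1k\sum_{i\in I}\operatorname{Var}(U_i\mid F_0)$ satisfies $\Pr[S_0\ge s_0]\ge1/s_0$ for some $s_0\ge1$.

*Proof.* Let $\pi$ be an independent uniform permutation, and put

$$h_t=H(U_{\pi(t+1)}\mid\omega,M,\pi,U_{\pi(1)},\dots,U_{\pi(t)}).$$

By exchangeability, $h_t$ is nonincreasing. Also $h_t\le\log_2q$, and $\sum_{t<d}h_t\ge5d$ by (4). Hence $h_t\ge4$ for $t\le t_1:=\lfloor d/\log_2q\rfloor$. By telescoping, some $t\le t_1-k$ has $h_t-h_{t+k}=O(k\log^2q/d)$.

Let $F_0$ be the conditioning variables in $h_t$, and let $I=(\pi(t+1),\dots,\pi(t+k))$. Then

$$D_{\rm KL}(P\|P')=kh_t-\sum_{i=0}^{k-1}h_{t+i}=O(k^2\log^2q/d).$$

Pinsker's inequality gives the first claim.

By (1) and Jensen's inequality, $\mathbb E\sqrt{S_0+1/12}\ge2^{h_t}/\sqrt{2\pi e}$. Thus $\mathbb E\sqrt{S_0}>3$. If the second claim failed, we would have $\mathbb E\sqrt{S_0}\le1+\int_1^\infty u^{-2}du=2$. ∎

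**The attack.** Define

$$N=\lfloor\sqrt T\rfloor,\qquad J=\Big\lfloor\frac{\log_2d}{100}\Big\rfloor,\qquad\Lambda=\frac{\ln T}{40},\qquad\gamma=\frac1{1000},$$

$$K_1=\frac{2K+1}{\Lambda}+1,\qquad\theta=36\sqrt{K_1s_0}.$$

The adversary maintains unit vectors $u_1,\dots,u_m$ with disjoint supports, starting from the $k$ basis vectors indexed by $I$. Write $Z_i=\langle u_i,U\rangle$.

A *merge* draws a uniformly random perfect matching and replaces each pair $(u_i,u_j)$ by $(u_i+\varepsilon u_j)/\sqrt2$ for a sign $\varepsilon$. The *history* $\mathcal H$ consists of $I$ and all matchings, signs, queries and answers so far.

> **Algorithm 3: the merging attack**
>
> 1. Perform $3\log_2q$ merges with independent fair signs.
> 2. Repeat $J$ times:
>    - (a) Ask $N$ independent uniform unit queries in the span of $u_1,\dots,u_m$.
>    - (b) Compute $\hat Z=\mathbb E[Z\mid\mathcal H]$. Let $\psi_i$ be $(Z_i-\hat Z_i)/\theta$ clipped to $[-1,1]$.
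>    - (c) Perform a merge, drawing the sign of each pair $(i,j)$ independently with $\Pr[\varepsilon=\pm1]=(1\pm\gamma\psi_i\psi_j)/2$.

For large $d$, the attack asks $JN\le T$ queries and keeps $m\ge d^{1/50}$ throughout. The next lemma shows that the history is much more accurate than the individual answers need to be.

**Lemma 5 (random queries force disclosure).** At every execution of step (b),

$$\frac1m\,\mathbb E\|Z-\hat Z\|^2\le\frac{2K+1}{\Lambda}.$$

*Proof.* Write the queries of the preceding step (a) as $g_1,\dots,g_N\in\mathbb S^{m-1}$ in the basis $(u_i)$. Let $a_t$ be their answers and $\mathcal H_t$ the history just before $g_t$.

Given the earlier history, $Z$ has entropy at most $k\log_2q$. By the chain rule, some fixed $t\le N$ satisfies

$$I(Z;a_t\mid\mathcal H_t,g_t)\le\eta:=\frac{k\log_2q}{N}.$$

Draw $Z'$ from the law of $Z$ given $\mathcal H_t$, conditionally independently of everything else. Define the event

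$$\mathcal E=\Big\{\langle g_t,Z-Z'\rangle^2\ge\frac\Lambda m\|Z-Z'\|^2\Big\},$$

replacing $Z-Z'$ by a fixed unit vector if $Z=Z'$. Conditionally on $U,\omega,M,\mathcal H_t,Z'$, this event always has the same probability $p$. By (2), $p\ge cT^{-1/10}$.

Consider a second adversary that follows the attack up to this point, samples $Z'$, and then draws $g_t$ conditioned on $\mathcal E$. It can do so because it knows $Z$. Since $p$ is constant, its experiment is exactly the original one conditioned on $\mathcal E$. The guarantee against this adversary gives

$$\mathbb E\big[(a_t-\langle g_t,Z\rangle)^2\mathbf 1_{\mathcal E}\big]\le pK.\tag{5}$$

Now resample $a_t$ from its law given $(\mathcal H_t,g_t)$. By Pinsker's inequality this changes the law of $(\mathcal H_t,g_t,Z,Z',a_t)$ by at most $\sqrt\eta$ in total variation. The new law is symmetric in $Z$ and $Z'$, and so is $\mathcal E$. Squared errors are at most $4R_0^2$, so

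$$\mathbb E\big[(a_t-\langle g_t,Z'\rangle)^2\mathbf 1_{\mathcal E}\big]\le pK+8R_0^2\sqrt\eta.\tag{6}$$

Combining (5) and (6),

$$\frac{p\Lambda}{m}\,\mathbb E\|Z-Z'\|^2\le\mathbb E\big[\langle g_t,Z-Z'\rangle^2\mathbf 1_{\mathcal E}\big]\le4pK+16R_0^2\sqrt\eta .$$

Our parameters give $R_0^2\sqrt\eta/p=O(d^{0.085}\sqrt{\log d}\cdot T^{-0.15})=o(1)$. Finally, $\mathbb E\|Z-Z'\|^2=2\,\mathbb E\|Z-\mathbb E[Z\mid\mathcal H_t]\|^2$, and conditioning on the rest of the history can only lower this error. ∎

**Passing to independent coordinates.** The entire attack is a function of $(F_0,U_I)$ and independent coins. We now run the same function under $P'$. In particular, $\hat Z$ remains the same function of the history, chosen to have norm at most $R_0$ everywhere.

By Lemma 4, the expectation in Lemma 5 changes by $O(R_0^2k\log q/\sqrt d)=o(1)$, so it is at most $K_1$. We also condition on the event $\{S_0\ge s_0\}$, which is determined by $F_0$. **All remaining expectations use this conditioned law.**

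Just before a merge, let $\mathcal F=(F_0,\mathcal H)$. Given $\mathcal F$, the restrictions of $U$ to the supports of the $u_i$ are independent. This holds initially by the definition of $P'$. Step (a) does not change their conditional law, because its queries use fresh coins and $F_0$ contains $(\omega,M)$. Each sign multiplies that law by a factor involving only the pair being merged, so independence persists.

Let $v_i$ and $\mu_i$ be the second and fourth central moments of $Z_i$ given $\mathcal F$. Define

$$S=\frac1m\sum_iv_i,\qquad\kappa=\frac{1}{mS^2}\sum_i\mu_i,\qquad G=\frac1m\mathbb E\big[\|Z-\hat Z\|^2\mid\mathcal F\big].$$

By the preceding discussion, before every merge in step (c),

$$\mathbb E\,G\le K_1s_0.\tag{7}$$

We regard $1/S$ as the precision that the decoder has left. The next lemma shows that each merge in step (c) uses up a fixed amount of it. Primes denote values after the merge.

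**Lemma 6 (effect of a merge).** Put $\beta=(1+\gamma)/(1-\gamma)$.

1. Every merge satisfies $S'\ge S/\beta$ and $\mathbb E[\kappa'\mid\mathcal F]\le0.6\kappa+1.6$. A merge with fair signs has $S'=S$.
2. In step (c), if $m\ge1/\gamma$ and $mS\ge36\theta^2$, then

$$\mathbb E\Big[\frac1{S'}\,\Big|\,\mathcal F\Big]\le\frac1S-\frac{\gamma}{4\theta^2}\mathbf 1\{16\kappa G\le\theta^2\}+\frac{12\gamma^2\kappa}{\theta^2}.$$

*Proof.* Condition on $\mathcal F$ throughout, and write $\xi_i=Z_i-\mathbb EZ_i$. For a matched pair, called $(1,2)$, put $W=(\xi_1+\varepsilon\xi_2)/\sqrt2$ and $\bar v=(v_1+v_2)/2$.

*Part 1.* Given $\varepsilon$, the law of the pair has density in $[1/\beta,\beta]$ relative to the product law. Under the product law, $W$ has mean zero, variance $\bar v$, and fourth moment

$$\nu=(\mu_1+\mu_2+6v_1v_2)/4.$$

The new variance $v'$ therefore lies in $[\bar v/\beta,\beta\bar v]$, and equals $\bar v$ for a fair sign. The new mean of $W$ has absolute value at most $(\beta-1)\nu^{1/4}$. The new fourth central moment is thus at most $(\beta^{1/4}+\beta-1)^4\nu$.

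Over the random matching, the average of $v_1v_2$ has expectation at most $S^2$. Using $S'\ge S/\beta$, we get $\mathbb E\kappa'\le1.02(\kappa/2+3/2)$, which proves part 1.

*The gain in one pair.* Put $C_i=\mathbb E[\xi_i\psi_i]$. Since $\psi_i$ is a nondecreasing $(1/\theta)$-Lipschitz function of $Z_i$, we have $0\le C_i\le v_i/\theta$. Averaging over the sign gives

$$\mathbb EW^2=\bar v+\gamma C_1C_2 .$$

The sign also carries information, which lowers the variance. For each $e\in\{\pm1\}$, we have $\Pr[\varepsilon=e]\ge1/4$ and

$$\big|\mathbb E[W\mathbf 1_{\varepsilon=e}]\big|=\frac{\gamma}{2\sqrt2}\,\big|C_1\mathbb E\psi_2+eC_2\mathbb E\psi_1\big|\le\frac{\gamma(C_1+C_2)}{2\sqrt2}.$$

Subtracting the mean of $\mathbb E[W\mid\varepsilon]^2$ yields

$$\gamma C_1C_2-2\gamma^2(C_1^2+C_2^2)\le\mathbb E[v'-\bar v]\le\gamma C_1C_2.\tag{8}$$

*Averaging over pairs.* Let $\bar C=\frac1m\sum_iC_i$ and $A=\frac1m\sum_iC_i^2$. Since $v_i^2\le\mu_i$, we have $A\le\kappa S^2/\theta^2$. Let $z=S'/S-1$, so $|z|\le3\gamma$.

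Given the matching, (8) bounds the mean of $z$ in absolute value by $\gamma A/S$. Its square is therefore at most $3\gamma^2A/S$. The signs are independent and $|v'-\bar v|\le3\gamma\bar v$, so the variance of $z$ is at most $18\gamma^2\kappa/m$.

Over the matching, the average of $C_1C_2$ has expectation at least $\bar C^2-A/m$. Hence

$$\mathbb Ez\ge\frac{\gamma\bar C^2-\gamma A/m-4\gamma^2A}{S},\qquad\mathbb Ez^2\le\frac{3\gamma^2A}{S}+\frac{18\gamma^2\kappa}{m}.$$

Using $(1+z)^{-1}\le1-z+2z^2$ and the two assumptions on $m$,

$$\mathbb E\frac1{S'}\le\frac1S-\frac{\gamma\bar C^2}{S^2}+\frac{11\gamma^2A}{S^2}+\frac{36\gamma^2\kappa}{mS}\le\frac1S-\frac{\gamma\bar C^2}{S^2}+\frac{12\gamma^2\kappa}{\theta^2}.\tag{9}$$

*A lower bound on $\bar C$.* Let $Z_i^*$ be an independent copy of $Z_i$, with corresponding clipped value $\psi_i^*$. Let $\mathcal B_i$ be the event that either copy is farther than $\theta$ from $\hat Z_i$. Monotonicity of clipping gives

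$$\theta C_i=\frac\theta2\,\mathbb E[(Z_i-Z_i^*)(\psi_i-\psi_i^*)]\ge v_i-\frac12\mathbb E[(Z_i-Z_i^*)^2\mathbf 1_{\mathcal B_i}].$$

We have $\mathbb E(Z_i-Z_i^*)^4\le8\mu_i$, and the average of $\Pr[\mathcal B_i]$ is at most $2G/\theta^2$. Averaging over $i$ and applying Cauchy–Schwarz,

$$\theta\bar C\ge S-2S\sqrt{\kappa G}/\theta .$$

When $16\kappa G\le\theta^2$, this gives $\bar C\ge S/(2\theta)$. Substituting in (9) proves part 2. ∎

*Proof of Theorem 3.* It suffices to show $K_1=\Omega(\log d)$, so assume $K_1\le\log_2d$.

Initially $S\ge s_0\ge1$ and $\mu_i\le q^2v_i$, so $\kappa\le q^2$. Step 1 preserves $S$. By part 1 of Lemma 6 and $0.6^3<1/4$, we have $\mathbb E\kappa\le5$ after step 1 and at all later times.

Throughout step 2,

$$S\ge s_0\beta^{-J}\ge s_0d^{-1/1000},\qquad m\ge d^{1/50}.$$

The assumptions of part 2 therefore hold for large $d$.

By Markov's inequality and (7), with probability at least $1/2$ we have both $\kappa\le20$ and $G\le4K_1s_0$. On this event $16\kappa G\le\theta^2$. Each of the $J$ rounds thus satisfies

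$$\mathbb E\frac1{S'}\le\mathbb E\frac1S-\frac{\gamma}{8\theta^2}+\frac{60\gamma^2}{\theta^2}\le\mathbb E\frac1S-\frac{\gamma}{16\theta^2}.$$

The quantity $\mathbb E[1/S]$ starts at most $1/s_0$ and stays positive. Consequently

$$K_1=\frac{\theta^2}{36^2s_0}\ge\frac{\gamma J}{16\cdot36^2}=\Omega(\log d).$$

The definition of $K_1$ gives $K=\Omega(\log T\log d)$. Dividing by $q^2d=2^{10}4^bd$ completes the proof. ∎

Theorem 3 also covers high-probability guarantees. Suppose all $T$ answers are within $\epsilon$ with probability $1-d^{-2}$. After clipping them to $[-1,1]$, we have $D_{\tt ada}\le\epsilon^2+4d^{-2}$, so $\epsilon^2=\Omega(4^{-b}\log T\log d/d)$. For $T$ fixed queries, Lemmas 1 and 2 and a union bound give $\epsilon^2=O(4^{-b}\log T/d)$. The additional factor $\log d$ is therefore due to adaptivity alone.

Solving Theorems 1 and 3 for the bit-width gives the statement in the abstract.

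**Corollary 1 (price of adaptivity).** Let $d$ be sufficiently large, $1\le b\le c\log d$ and $d\le T\le\exp(d^c)$. The least bit-width $b'$ with $D^*(d,b',T)\le4^{-b}/d$ satisfies

$$\tfrac12\log_2\log d-O(1)\;\le\;b'-b-\tfrac12\log_2\log T\;\le\;\tfrac32\log_2\log d+O(1).$$

## References

1. A. Zandieh, M. Daliri, M. Hadian, V. Mirrokni. TurboQuant: Online vector quantization with near-optimal distortion rate. arXiv:2504.19874, 2025.
2. S. Vargaftik, R. Ben Basat, A. Portnoy, G. Mendelson, Y. Ben-Itzhak, M. Mitzenmacher. EDEN: Communication-efficient and robust distributed mean estimation for federated learning. ICML, 2022.
3. J. Gao, C. Long. RaBitQ: Quantizing high-dimensional vectors with a theoretical error bound for approximate nearest neighbor search. arXiv:2405.12497, 2024.
4. A. Zandieh, M. Daliri, I. Han. QJL: 1-bit quantized JL transform for KV cache quantization with zero overhead. arXiv:2406.03482, 2024.
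5. Y. Feng, P. Indyk, M. Kapralov, D. Krachun, B. Prokhorov. DASHQuant: Provable quantization with a single randomized Hadamard transform. arXiv:2605.13810, 2026.
6. H. Lin, V. Mirrokni, D. P. Woodruff. Pairwise-independent dithering for single-stage Hadamard quantization. arXiv:2608.02564, 2026.
7. M. Hardt, D. P. Woodruff. How robust are linear sketches to adaptive inputs? STOC, 2013.
8. E. Cohen, U. Stemmer. No escape from the quadratic barrier: Adaptive attacks on linear $\ell_2$ sketches. arXiv:2610.25008, 2026.
9. Y. Cherapanamjeri, J. Nelson. On adaptive distance estimation. arXiv:2010.11252, 2020.
10. A. Hassidim, H. Kaplan, Y. Mansour, Y. Matias, U. Stemmer. Adversarially robust streaming algorithms via differential privacy. NeurIPS, 2020.
11. Y. Cherapanamjeri, S. Silwal, D. P. Woodruff, F. Zhang, Q. Zhang, S. Zhou. Robust algorithms on adaptive inputs from bounded adversaries. arXiv:2304.07413, 2023.
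12. E. Gribelyuk, H. Lin, D. P. Woodruff, H. Yu, S. Zhou. Adversarial robustness on insertion-deletion streams. arXiv:2602.20854, 2026.
13. M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS, 2010.
14. R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. Algorithmic stability for adaptive data analysis. STOC, 2016.
15. C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. arXiv:1506.02629, 2015.
16. D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.
17. Y.-X. Wang, J. Lei, S. E. Fienberg. A minimax theory for adaptive data analysis. arXiv:1602.04287, 2016.
18. T. Steinke, J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. COLT, 2015.
19. X. Lyu, K. Talwar. Fingerprinting codes meet geometry: Improved lower bounds for private query release and adaptive data analysis. arXiv:2412.14396, 2024.
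20. S. Elder. Challenges in Bayesian adaptive data analysis. arXiv:1604.02492, 2016.
21. A. Montanari. Estimating random variables from random sparse observations. European Transactions on Telecommunications, 2008.
22. P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.
23. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.
24. T. Cover, J. Thomas. *Elements of Information Theory*, second edition. Wiley, 2006.
25. D. Alistarh, D. Grubic, J. Li, R. Tomioka, M. Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. NeurIPS, 2017.
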